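# Sharp Sampling Bounds for Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage stochastic optimization an action $x\in X$ is chosen before a random scenario is revealed, and a recourse cost is paid afterwards. We study the black-box model, in which scenarios can only be sampled and postponing a decision inflates its cost by a factor of at most $\lambda$. Charikar, Chekuri and Pál proved that the sample average approximation (SAA) gives a $(1+\varepsilon)$-approximation with probability $1-\delta$ from $O(\lambda^2\varepsilon^{-4}\log|X|\log\frac1\delta)$ samples. Baveja et al. later reduced this bound.

We determine the sample complexity of the model. SAA needs only $O(\lambda\varepsilon^{-2}\log(|X|/\delta))$ samples, and for $\lambda\ge2$ every algorithm needs this many. We also find the exact leading constant. For every $\lambda>1$ and every nontrivial approximation ratio $\rho$, the optimal sample size as $|X|\to\infty$ is $(1+o(1))\ln|X|/I(\lambda,\rho)$, where $I$ is an explicit minimum of binary relative entropies. SAA followed by one simple test attains this bound. Plain SAA attains it whenever $\rho\le\lambda^2/(\lambda+1)$.

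The upper bounds extend to approximate solutions of the sampled problem. For Lipschitz problems in dimension $n$ we obtain the tight bound $\Theta(\lambda\varepsilon^{-2}(n+\log\frac1\delta))$.

## 1 Introduction

Many decisions must be made before the data that determine their cost are known. A standard model for such decisions is the two-stage program

$$\min_{x\in X} f(x)=c(x)+\mathbf E_\omega[q(x,\omega)].\tag{1}$$

Here $c(x)$ is the price of the first-stage action $x$. The *scenario* $\omega$ is drawn from a distribution $\pi$ on a set $\Omega$, and $q(x,\omega)$ is the cost of the *recourse* needed once $\omega$ is known. The *inflation factor* $\lambda$ limits the benefit of acting early: a unit spent in the first stage saves at most $\lambda$ units in any scenario.

As an example, consider a utility preparing for a storm. It can buy one of several protection plans, each at unit price. If it buys none, or if its plan fails, it pays $\lambda$ for emergency repairs. A plan that fails with probability $p$ thus has expected cost $1+\lambda p$. The utility does not know these probabilities, but it can simulate storms. We will see that this example is asymptotically the hardest instance of (1).

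When $\pi$ is available only through independent samples $\omega_1,\dots,\omega_N$, the usual approach is the *sample average approximation* (SAA), which minimizes

$$\hat f(x)=c(x)+\frac1N\sum_{i=1}^N q(x,\omega_i).\tag{2}$$

How large must $N$ be? Kleywegt, Shapiro and Homem-de-Mello [12] gave bounds for additive error that depend on the variance of the recourse cost. Shmoys and Swamy [16, 18] showed, for a class of linear programs and relative error, that the variance can be replaced by $\lambda$. They also showed that a polynomial dependence on $\lambda$ is unavoidable. Nemirovski and Shapiro [14] gave another analysis of this class.

Charikar, Chekuri and Pál [5] removed the need for linear or convex structure. Their main theorem states that, for any finite $X$, a minimizer of $\hat f$ is a $(1+\varepsilon)$-approximation with probability $1-\delta$ once $N$ is of order $\lambda^2\varepsilon^{-4}\log|X|\log\frac1\delta$. They extended it to approximate minimizers, by repeating SAA or by rejecting expensive samples, and to continuous $X$. Baveja, Chavan, Nikiforov, Srinivasan and Xu [2, 3] improved these bounds. To our knowledge, this line of work has not gone below order $\lambda\varepsilon^{-3}\log(|X|/\delta)$, and no matching lower bound was known. Cheng, Zheng, Molinaro and Basu [6] recently obtained bounds that are tight up to constants for a different question, additive error for Lipschitz objectives on bounded domains.

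**Results:** We show that SAA needs only

$$O\!\left(\frac{\lambda}{\varepsilon^2}\log\frac{|X|}{\delta}\right)$$

samples (Corollary 5). For $\lambda\ge2$ this is optimal among all algorithms, in all four parameters at once (Theorem 17).

Our main theorem (Theorem 4) is precise enough to give the leading constant as well. Let $D(p\|p')=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}$. The ratio $\lambda$ can be achieved without any samples. For $1<\rho<\lambda$, put

$$I(\lambda,\rho)=\min\{D(p\|p') : p\ge0,\ \ 1+\lambda p'=\rho(1+\lambda p)\le\lambda\}.\tag{3}$$

For fixed $\lambda,\rho,\delta$ and $|X|\to\infty$, the number of samples necessary and sufficient for a $\rho$-approximation is

$$(1+o(1))\,\frac{\ln|X|}{I(\lambda,\rho)}$$

(Theorem 16). The optimal algorithm runs SAA and then tests whether to replace its answer by the empty action. If $\lambda\ge2$ and $\rho=1+\varepsilon\le4/3$, the test is unnecessary. In this range $1/I$ is within a factor $(1+\varepsilon)^2$ of $\lambda^2/(2(\lambda+1)\varepsilon^2)$.

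Suppose next that the sampled problem can be solved only within a factor $\alpha$, and recourse costs can be evaluated only within a factor $\beta$. Then $O(\lambda\varepsilon^{-2}(\log|X|+\beta\log\frac1\delta))$ samples and one call to the solver give a $(1+\varepsilon)\alpha$-approximation (Theorem 13). In [5] the whole sample size is multiplied by $\beta^2$. Finally, for Lipschitz problems in $\mathbb R^n_+$ we replace $\log|X|$ by $n$, where [5] has $n\log(n\lambda/\varepsilon)$ (Theorem 14).

We keep a central idea of [5]: very large recourse costs affect all actions in nearly the same way, and so they almost cancel in comparisons. What is new is how these costs are separated from the rest.

## 2 Preliminaries

We use the assumptions of [5], with $\lambda>1$. They hold for all $x\in X$ and $\omega\in\Omega$.

- **(A1) Non-negativity.** $c(x)\ge0$ and $q(x,\omega)\ge0$.
- **(A2) Empty action.** There is an action $0\in X$ with $c(0)=0$ and $q(x,\omega)\le q(0,\omega)$.
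- **(A3) Bounded inflation.** $q(0,\omega)-q(x,\omega)\le\lambda c(x)$.

These give $f(0)\le\lambda f(x)$ for every $x$. We assume $f(0)<\infty$, since otherwise $f$ is infinite everywhere. No higher moments are assumed. We fix a minimizer $x^*$ of $f$ and write $Z^*=f(x^*)$.

**Definition 1** *A point $\bar x\in X$ is an $\alpha$-approximate minimizer of a function $\phi$ if $\phi(\bar x)\le\alpha\phi(x)$ for all $x\in X$. It is an exact minimizer if this holds with $\alpha=1$.*

We need two standard forms of the Chernoff bound.

**Fact 2** *Let $\bar W$ be the average of $N$ independent copies of a random variable $W$ with mean $\mu$.*

*(a) If $W\in[0,1]$ and $0\le p\le\mu$, then $\Pr[\bar W\le p]\le e^{-ND(p\|\mu)}$.*

*(b) If $|W|\le b$, $0<\theta\le1$ and $u>0$, then $\Pr\big[\bar W-\mu>\theta\,\mathbf E|W|+\frac{bu}{\theta N}\big]\le e^{-u}$.*

Part (a) is due to Hoeffding [11]. Part (b) is trivial if $b=0$. Otherwise, $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbf Ee^{\theta W/b}\le\exp((\theta\mu+\theta^2\mathbf E|W|)/b)$, and we apply Markov's inequality to $e^{\theta N\bar W/b}$.

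For $\rho>1$, call $(p,p')\in[0,1]^2$ a *$\rho$-pair* if $1+\lambda p'=\rho(1+\lambda p)$. Let $J(\lambda,\rho)$ be the infimum of $D(p\|p')$ over all $\rho$-pairs. As in (3), let $I(\lambda,\rho)$ be the infimum over those with $p'\le1-1/\lambda$. An empty infimum is $+\infty$. The following facts are proved at the end of Section 3.

**Fact 3**

*(a) $I(\lambda,\rho)\ge J(\lambda,\rho)\ge\frac{2(\lambda+1)}{\lambda^2}\left(1-\frac1\rho\right)^2$.*

*(b) If $\lambda\ge2$ and $0<\varepsilon\le1/3$, then $I(\lambda,1+\varepsilon)\le\frac{2(\lambda+1)}{\lambda^2}\varepsilon^2$.*

*(c) If $1<\rho\le\lambda^2/(\lambda+1)$, then $I(\lambda,\rho)=J(\lambda,\rho)$.*

*(d) $I(\lambda,\cdot)$ is finite and continuous on $(1,\lambda)$.*

## 3 The Discrete Case

In this section and the next, $X$ is finite. We fix $\rho>1$ and $0<\eta\le1/4$, and abbreviate $I=I(\lambda,\rho)$ and $J=J(\lambda,\rho)$.

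**Theorem 4** *Except with probability at most*

$$|X|\,e^{-NJ}+5e^{-\eta^2N/\lambda},$$

*every exact minimizer of $\hat f$ is a $(1+4\eta)\rho$-approximate minimizer of $f$.*

**Corollary 5** *Let $\varepsilon,\delta\in(0,1]$ and*

$$N\ge\frac{\lambda}{\varepsilon^2}\max\left\{5\ln\frac{2|X|}\delta,\ 144\ln\frac{10}\delta\right\}.$$

*With probability at least $1-\delta$, every exact minimizer of $\hat f$ is a $(1+\varepsilon)$-approximate minimizer of $f$.*

**Proof:** Take $\rho=1+\varepsilon/2$ and $\eta=\varepsilon/12$. Then $(1+4\eta)\rho\le1+\varepsilon$, and Fact 3(a) gives $J\ge2\varepsilon^2/(9\lambda)$. Both terms in Theorem 4 are at most $\delta/2$. ■

The analysis in [5] classifies whole scenarios as low or high, using the threshold $\lambda Z^*/\varepsilon$. The union bound over $X$ is then applied to variables whose range grows as $\varepsilon$ shrinks. We instead split the cost *within* each scenario, at a threshold that depends on the action. Let $Y(\omega)=q(0,\omega)$ and $M_x=\lambda c(x)$, and define $r$ by

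$$q(x,\omega)=r(x,\omega)+(Y(\omega)-M_x)^+.$$

The second term is the part of the recourse cost that no action of price $c(x)$ can avoid. The assumptions say that $(Y-M_x)^+\le q(x,\omega)\le Y$, and hence

$$0\le r(x,\omega)\le M_x.\tag{4}$$

So the first term has a small range. The second may have infinite variance, but it depends on $x$ only through the number $M_x$. We can therefore control it without a union bound over $X$.

Define

$$g(x)=c(x)+\mathbf E[r(x,\omega)],\qquad S(t)=\Pr[Y>t],\qquad h(t)=\mathbf E(Y-t)^+=\int_t^\infty S(u)\,du.$$

Let $\hat g,\hat S,\hat h$ be the same quantities under the empirical distribution of the sample. Then $f(x)=g(x)+h(M_x)$ and $\hat f(x)=\hat g(x)+\hat h(M_x)$.

The value $\hat g(x)$ is determined by the sample, and it provides the test mentioned in the introduction. Define the *screened* version of an action $x$ by

$$x^\circ=\begin{cases}0&\text{if }\lambda c(x)\le\rho\,\hat g(x),\\ x&\text{otherwise.}\end{cases}$$

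**Theorem 6** *Except with probability at most $|X|e^{-NI}+5e^{-\eta^2N/\lambda}$, every exact minimizer $\bar x$ of $\hat f$ satisfies $f(\bar x^\circ)\le(1+4\eta)\rho Z^*$.*

Both theorems follow from the properties below. Each is listed with the bound we will prove on its failure probability.

- **(P1)** $g(x)\le\rho\hat g(x)$ for all $x\in X$. (Failure probability $|X|e^{-NJ}$.)
- **(P1°)** $\min\{g(x),M_x\}\le\rho\hat g(x)$ for all $x\in X$. (Failure probability $|X|e^{-NI}$.)
- **(P2)** $|\hat S(t)-S(t)|\le\eta S(t)+\eta/\lambda$ for all $t\ge0$. (Failure probability $4e^{-\eta^2N/\lambda}$.)
- **(P3)** $\hat g(x^*)\le(1+\eta)g(x^*)$. (Failure probability $e^{-\eta^2N/\lambda}$.)

We first derive the theorems. The link between $f$ and $\hat f$ is the hybrid function

$$F(x)=\hat g(x)+h(M_x).$$

**Lemma 7** *The following hold for every $x\in X$.*

*(a) Under (P1), $f(x)\le\rho F(x)$. Under (P1°), $f(x^\circ)\le\rho F(x)$.*

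*(b) Under (P2) and (P3),*

$$(1-\eta)F(x)\le\hat f(x)-\hat f(x^*)+(1+2\eta)Z^*.$$

**Proof:** (a) If $g(x)\le\rho\hat g(x)$, then $f(x)\le\rho F(x)$ because $h\ge0$. This proves the first claim. It also proves the second when $M_x>\rho\hat g(x)$, since then $x^\circ=x$ and (P1°) forces $g(x)\le\rho\hat g(x)$. In the remaining case $x^\circ=0$, and

$$f(0)=\mathbf EY\le M_x+h(M_x)\le\rho F(x).$$

(b) We have

$$\hat f(x)-\hat f(x^*)=F(x)-F(x^*)+\Delta,\qquad\text{where }\ \Delta=\int_{M_x}^{M_{x^*}}\big(\hat S(t)-S(t)\big)\,dt.$$

By (P2), whichever endpoint is larger,

$$|\Delta|\le\eta\,|h(M_x)-h(M_{x^*})|+\eta\,|c(x)-c(x^*)|\le\eta F(x)+\eta Z^*.$$

The last step uses $c(x)+h(M_x)\le F(x)$ and $c(x^*)+h(M_{x^*})\le Z^*$. By (P3), $F(x^*)\le(1+\eta)Z^*$. Substituting both bounds proves the claim. ■

**Proof of Theorems 4 and 6:** An exact minimizer has $\hat f(\bar x)\le\hat f(x^*)$. Under (P2) and (P3), Lemma 7(b) gives

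$$F(\bar x)\le\frac{1+2\eta}{1-\eta}Z^*\le(1+4\eta)Z^*.\tag{5}$$

Now apply Lemma 7(a) and add the failure probabilities. ■

It remains to prove the stated failure probabilities. The next lemma is the only step that involves the size of $X$.

**Lemma 8** *(P1) fails with probability at most $|X|e^{-NJ}$, and (P1°) fails with probability at most $|X|e^{-NI}$.*

**Proof:** Fix $x$. If $c(x)=0$, then $g(x)=\hat g(x)=0$ by (4), and there is nothing to prove. Otherwise $W=r(x,\omega)/M_x$ lies in $[0,1]$. Writing $\mu$ for its mean and $\bar W$ for its sample average, we have

$$g(x)=c(x)(1+\lambda\mu),\qquad\hat g(x)=c(x)(1+\lambda\bar W).$$

Put $p'=\mu$ for (P1), and $p'=\min\{\mu,1-1/\lambda\}$ for (P1°). Define $p$ by $1+\lambda p'=\rho(1+\lambda p)$. In both cases the property fails at $x$ exactly when $\bar W<p$.

This is impossible if $p<0$. Otherwise $(p,p')$ is a $\rho$-pair with $p<p'\le\mu$. By Fact 2(a), the probability is at most $e^{-ND(p\|\mu)}\le e^{-ND(p\|p')}$. This is at most $e^{-NJ}$ for (P1) and at most $e^{-NI}$ for (P1°). Sum over $x$. ■

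Property (P2) is the case $\tau=\eta/\lambda$ of the next lemma. Inequalities of this type for empirical distribution functions are classical [17]. We include a proof by the standard Poisson comparison [13].

**Lemma 9** *Let $\tau>0$. With probability at least $1-4e^{-\eta\tau N}$, we have $|\hat S(t)-S(t)|\le\eta S(t)+\tau$ for all $t\ge0$.*

**Proof:** Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $C_k(s)=|\{i\le k:U_i\le s\}|$. We may realize the sampled values of $Y$ as $Y_i=\inf\{t\ge0:S(t)\le U_i\}$. Then $Y_i>t$ if and only if $U_i<S(t)$. By taking left limits in $s$, it suffices to prove that with the stated probability

$$\sigma\,(C_N(s)-Ns)\le\eta Ns+\tau N\qquad\text{for all }s\in[0,1]\tag{6}$$

holds for both signs $\sigma=\pm1$.

Let $K$ be an independent Poisson variable with mean $N$. Then $C_K$ is a Poisson process of rate $N$ on $[0,1]$. Therefore

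$$\exp\big(\sigma\eta\,C_K(s)-(e^{\sigma\eta}-1)Ns\big)$$

is a non-negative right-continuous martingale with mean 1. Since $e^{\sigma\eta}-1\le\sigma\eta+\eta^2$, its logarithm is at least $\eta\,[\sigma(C_K(s)-Ns)-\eta Ns]$. By Doob's maximal inequality, (6) with $C_K$ in place of $C_N$ fails with probability at most $e^{-\eta\tau N}$.

If $C_N$ violates (6) and $\sigma(K-N)\ge0$, then $C_K$ violates it too. These two events are independent. The second has probability at least $1/2$, because a Poisson variable with integer mean $N$ has median $N$ [7]. Hence (6) fails with probability at most $2e^{-\eta\tau N}$ for each sign. ■

**Fact 10** *(P3) fails with probability at most $e^{-\eta^2N/\lambda}$.*

**Proof:** Apply Fact 2(b) with $W=r(x^*,\omega)$, $b=\lambda c(x^*)$, $\theta=\eta$ and $u=\eta^2N/\lambda$. The permitted deviation is $\eta\,\mathbf EW+\eta c(x^*)=\eta g(x^*)$. ■

We close the section with the estimates on the two rates.

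**Proof of Fact 3:** Every $\rho$-pair satisfies

$$D(p\|p')=\int_p^{p'}\frac{u-p}{u(1-u)}\,du,\qquad\lambda(p'-p)=(1-1/\rho)(1+\lambda p')=(\rho-1)(1+\lambda p).$$

Also, since $1+\lambda u=(1-u)+(\lambda+1)u$,

$$4(\lambda+1)\,u(1-u)\le(1+\lambda u)^2,\qquad\text{with equality at }u=\tfrac1{\lambda+2}.\tag{7}$$

(a) By (7), the denominator in the integral is at most $(1+\lambda p')^2/(4(\lambda+1))$. So $D(p\|p')\ge2(\lambda+1)(p'-p)^2/(1+\lambda p')^2$, which is the claimed bound.

(b) Take the $(1+\varepsilon)$-pair with $p=1/(\lambda+2)\le1/4$. Then $p'=p+\varepsilon(p+1/\lambda)\le1/2\le1-1/\lambda$. The denominator in the integral is at least $p(1-p)$, so $D(p\|p')\le(p'-p)^2/(2p(1-p))$. By the equality case of (7), this equals $2(\lambda+1)\varepsilon^2/\lambda^2$.

(c) Along the $\rho$-pairs, $p$ is an affine function of $p'$ with slope $1/\rho$. Relative entropy is jointly convex, so $\varphi(p')=D(p\|p')$ is convex. It therefore suffices to show $\varphi'\ge0$ at $p'=1-1/\lambda$, where $p=1/\rho-1/\lambda>0$. Differentiation gives

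$$\varphi'(p')=\int_p^{p'}\left(\frac1{p'(1-p')}-\frac1{\rho\,u(1-u)}\right)du.$$

By concavity of $u(1-u)$, the integrand is non-negative throughout if it is non-negative at both endpoints. This is clear at $u=p'$. At $u=p$ it follows from

$$\rho\,p(1-p)-p'(1-p')=\frac{(\rho-1)\big(\lambda^2-\rho(\lambda+1)\big)}{\lambda^2\rho}\ge0.$$

(d) The pairs in (3) are given by $p=z(1/\rho-1/\lambda)$ with $z\in[0,1]$, and they all have $0<p'<1$. So $I$ is the minimum over $z\in[0,1]$ of a finite function that is jointly continuous in $(z,\rho)$. ■

## 4 SAA with Approximation Algorithms

Minimizing $\hat f$ exactly is often NP-hard. If $\bar x$ is only an $\alpha$-approximate minimizer, the difference $\hat f(\bar x)-\hat f(x^*)$ in Lemma 7(b) is at most $(\alpha-1)\hat f(x^*)$. We thus need an upper bound on the single number $\hat f(x^*)$, which may be heavy-tailed. We analyze the two remedies proposed in [5], repetition and rejection. In both theorems below, screening the output replaces $J$ by $I$.

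### 4.1 Approximation Algorithms and Repetition

The analysis in [5] uses Markov's inequality and needs $O(\varepsilon^{-1}\log\frac1\delta)$ repetitions. The following inequality removes the factor $1/\varepsilon$. Its use for this purpose is not new; see [2, 3] and [4, Lemma 2.8].

**Fact 11 (Feige [9])** *If $W_1,\dots,W_N$ are independent and non-negative, each with mean 1, then $\Pr[\sum_iW_i<N+1]\ge1/13$.*

The constant was recently improved to $1/e$ [10, 15], but we do not need this.

**Theorem 12** *Let $\hat f^1,\dots,\hat f^k$ be independent sample average functions, each built from $N\ge1/\eta$ samples. Let $\bar x^j$ be an $\alpha$-approximate minimizer of $\hat f^j$, and let $i$ minimize $\hat f^i(\bar x^i)$. Then $f(\bar x^i)\le(1+4\eta)\rho\alpha Z^*$, except with probability at most*

$$(12/13)^k+k\big(|X|e^{-NJ}+5e^{-\eta^2N/\lambda}\big).$$

In particular, $O(\log\frac1\delta)$ runs with $O(\lambda\varepsilon^{-2}\log(|X|/\delta))$ samples each give a $(1+\varepsilon)\alpha$-approximation.

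**Proof:** By Fact 11, each run has $\hat f^j(x^*)\le(1+1/N)Z^*$ with probability at least $1/13$. (If $Z^*=0$, this holds almost surely.) So we may assume that some run $j$ has $\hat f^j(x^*)\le(1+\eta)Z^*$, and that (P1), (P2) and (P3) hold in all runs. Comparing runs as in [5],

$$\hat f^i(\bar x^i)-\hat f^i(x^*)\le\left(1-\tfrac1\alpha\right)\hat f^i(\bar x^i)\le\left(1-\tfrac1\alpha\right)\hat f^j(\bar x^j)\le(\alpha-1)(1+\eta)Z^*.$$

By Lemma 7(b), the hybrid function $F^i$ of run $i$ satisfies

$$F^i(\bar x^i)\le\frac{1+2\eta}{1-\eta}\,\alpha Z^*\le(1+4\eta)\alpha Z^*.\tag{8}$$

Lemma 7(a) completes the proof. ■

### 4.2 Approximation Algorithms and Rejection

One run is enough if we discard the most expensive samples. Write $Y_i=q(0,\omega_i)$, and suppose we can compute estimates $\tilde Y_i\in[Y_i,\beta Y_i]$ for some $\beta\ge1$. Let $R$ consist of the $\lceil\eta N/\lambda\rceil$ indices with the largest estimates, with ties broken arbitrarily. Put

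$$\bar f(x)=c(x)+\frac1N\sum_{i\notin R}q(x,\omega_i).$$

**Theorem 13** *Except with probability at most $|X|e^{-NJ}+5e^{-\eta^2N/(\beta\lambda)}$, every $\alpha$-approximate minimizer of $\bar f$ is a $(1+7\eta)\rho\alpha$-approximate minimizer of $f$.*

Thus $O(\lambda\varepsilon^{-2}(\log|X|+\beta\log\frac1\delta))$ samples give a $(1+\varepsilon)\alpha$-approximation. Neither $\alpha$ nor $\beta$ affects the term containing $|X|$.

**Proof:** The bound is vacuous unless $N\ge\lambda/\eta$. So we may assume that $\kappa=|R|/N$ lies in $[\eta/\lambda,2\eta/\lambda]$. Assume (P1), (P3), and the conclusion of Lemma 9 with $\tau=\eta/(\beta\lambda)$, which implies (P2). Write $M=M_{x^*}$. Note that $\beta\tau\le\kappa$ and $\kappa M\le2\eta Z^*$.

We first bound $\bar f(x^*)$. Let $T=\min_{i\in R}Y_i$. Every rejected sample has $Y_i\ge T$, and every retained sample has $Y_i\le\beta T$. Hence, for all $t\ge0$,

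$$\frac1N\,|\{i\notin R:Y_i>t\}|\le(1+\eta)S(t)+\tau\,\mathbf 1[t<\beta T]-\kappa\,\mathbf 1[t<T].$$

Integrating over $t\ge M$ gives

$$\frac1N\sum_{i\notin R}(Y_i-M)^+\le(1+\eta)h(M)+\tau\beta T-\kappa(T-M)\le(1+\eta)h(M)+\kappa M.$$

Since $r\ge0$, the remaining part of $\bar f(x^*)$ is at most $\hat g(x^*)\le(1+\eta)g(x^*)$. Therefore $\bar f(x^*)\le(1+3\eta)Z^*$.

Now let $\bar x$ be an $\alpha$-approximate minimizer of $\bar f$. By (A2) and (A3), each rejected sample has $q(\bar x,\omega_i)-q(x^*,\omega_i)\le M$. Consequently

$$\hat f(\bar x)-\hat f(x^*)\le\bar f(\bar x)-\bar f(x^*)+\kappa M\le(\alpha-1)(1+3\eta)Z^*+2\eta Z^*.$$

Lemma 7(b) yields

$$F(\bar x)\le\frac{1+4\eta}{1-\eta}\,\alpha Z^*\le(1+7\eta)\alpha Z^*,\tag{9}$$

and Lemma 7(a) completes the proof. ■

## 5 From Finite Sets to Continuous Ones

Now let $X$ be any subset of $\mathbb R^n_+$ that contains the origin, which serves as the empty action. We continue to assume that $f$ attains its minimum. As in [5], we take $c(x)=\sum_ic_ix_i$ with $c_i\ge0$, and we assume that $q$ is *$(\lambda,c)$-Lipschitz*:

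$$|q(x,\omega)-q(x',\omega)|\le\lambda\|x-x'\|,\qquad\text{where }\|z\|=\sum_ic_i|z_i|.$$

No convexity is required.

**Theorem 14** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. With $O(\lambda\varepsilon^{-2}(n+\log\frac1\delta))$ samples, with probability at least $1-\delta$, every exact minimizer of $\hat f$ is a $(1+\varepsilon)$-approximate minimizer of $f$.*

*Given an $\alpha$-approximation algorithm, the ratio $(1+\varepsilon)\alpha$ is achieved with the same probability by $O(\log\frac1\delta)$ repetitions of this size. It is also achieved by one run with rejection on $O(\lambda\varepsilon^{-2}(n+\beta\log\frac1\delta))$ samples.*

Inequalities (5), (8) and (9) use neither (P1) nor the finiteness of $X$, so we only need a substitute for (P1). A single mesh would cost a logarithmic factor. We avoid it by chaining [8], as is done for additive error in [6]. To keep the dependence on $\lambda$ linear, we represent each cell of a mesh by a point where $g$ is nearly smallest.

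**Lemma 15** *Fix $B>0$ and $\gamma,\delta\in(0,1)$. Let $L=5n+\ln\frac1\delta$ and $N\ge2000\lambda L/\gamma^2$. With probability at least $1-\delta$, every $x\in X$ with $c(x)\le B$ satisfies*

$$g(x)-\hat g(x)\le\gamma\,(g(x)+B).$$

**Proof:** The map $x\mapsto(c_ix_i)_i$ preserves distances and sends $X_B=\{x\in X:c(x)\le B\}$ into the $\ell_1$ ball of radius $B$. By comparing volumes, for $\ell\ge1$ a maximal $2^{-\ell}B$-separated subset of $X_B$ has at most $(1+2^{\ell+1})^n\le8^{\ell n}$ points. So $X_B$ has a partition into at most $8^{\ell n}$ cells of diameter at most $2^{1-\ell}B$.

In each cell choose a representative at which $g$ is within $B$ of its infimum over the cell. These choices do not depend on the sample. For $x\in X_B$, let $x_\ell$ be the representative of its cell at level $\ell$, and let $x_0=0$. For all $\ell\ge0$,

$$\|x-x_\ell\|\le2^{1-\ell}B,\qquad g(x_\ell)\le g(x)+B.$$

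Both $q(\cdot,\omega)$ and $(Y(\omega)-\lambda c(\cdot))^+$ are $\lambda$-Lipschitz, so $r(\cdot,\omega)$ is $2\lambda$-Lipschitz. Since also $r\ge0$, the increments $W_\ell=r(x_\ell,\omega)-r(x_{\ell-1},\omega)$ satisfy

$$|W_\ell|\le12\lambda2^{-\ell}B,\qquad\mathbf E|W_\ell|\le g(x_\ell)+g(x_{\ell-1})\le2(g(x)+B).$$

Because $r(0,\omega)=0$, the series $\sum_{\ell\ge1}W_\ell$ converges uniformly to $r(x,\omega)$.

As $x$ varies, there are at most $64^{\ell n}$ different variables $W_\ell$. Apply Fact 2(b) to the negative of each, with $\theta=2^{-\ell/2}\gamma/10$ and $u=\ell L$. Since $64e^{-5}<1/2$, the total failure probability is at most $\sum_{\ell\ge1}64^{\ell n}e^{-\ell L}\le\delta$. When no failure occurs, summing over $\ell$ gives

$$g(x)-\hat g(x)\le\frac\gamma5\,(g(x)+B)\sum_{\ell\ge1}2^{-\ell/2}+\frac{120\lambda BL}{\gamma N}\sum_{\ell\ge1}\ell\,2^{-\ell/2}.$$

The two sums are less than $2.5$ and $8.3$ respectively. So the right side is at most $\frac\gamma2(g(x)+B)+\frac\gamma2B$. ■

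**Proof of Theorem 14:** Put $\eta=\varepsilon/28$, $\gamma=\varepsilon/8$ and $B=(1+7\eta)\alpha Z^*$, with $\alpha=1$ in the exact case. For the stated sample sizes, (5), (8) or (9) shows that the output $\bar x$ has $F(\bar x)\le B$ with probability at least $1-\delta/2$. In particular $c(\bar x)\le B$.

If $B=0$, then $c(\bar x)=0$, and so $f(\bar x)=F(\bar x)=0$. Otherwise apply Lemma 15 with failure probability $\delta/2$, or $\delta/(2k)$ in each of $k$ runs. It gives

$$f(\bar x)=F(\bar x)+g(\bar x)-\hat g(\bar x)\le B+\gamma\,(f(\bar x)+B).$$

Hence $f(\bar x)\le\frac{1+\gamma}{1-\gamma}B\le(1+\varepsilon)\alpha Z^*$. ■

## 6 Matching Lower Bounds

We now allow any randomized algorithm that knows $X$, $\Omega$, $c$ and $q$, receives $N$ samples, and has unlimited computing power. Call it *$(\rho,\delta)$-correct* if, for every $\pi$, it outputs a $\rho$-approximate minimizer of $f$ with probability at least $1-\delta$. Let $N^*(m,\lambda,\rho,\delta)$ be the least $N$ such that every problem with $|X|\le m$ satisfying (A1)–(A3) has such an algorithm.

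**Theorem 16** *For all $1<\rho<\lambda$ and $0<\delta<1$,*

$$\lim_{m\to\infty}\frac{N^*(m,\lambda,\rho,\delta)}{\ln m}=\frac1{I(\lambda,\rho)}.$$

*Screened SAA attains this limit. If $\rho\le\lambda^2/(\lambda+1)$, so does plain SAA.*

**Theorem 17** *Let $\lambda\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le1/10$. For every $m\ge3$,*

$$N^*(m,\lambda,1+\varepsilon,\delta)\ge\frac{\lambda}{22\,\varepsilon^2}\ln\frac{m-1}{5\delta}.$$

*Moreover, for every $n\ge2$ there is a $(\lambda,c)$-Lipschitz problem with $X\subseteq\{0,1\}^n$ on which every $(1+\varepsilon,\delta)$-correct algorithm needs $\Omega(\lambda\varepsilon^{-2}(n+\log\frac1\delta))$ samples.*

Both lower bounds use the example from the introduction, with $d\ge2$ plans. Formally, $X=\{0,1,\dots,d\}$ and $\Omega=\{0,1\}^d$, and

$$c(0)=0,\quad q(0,\omega)=\lambda,\qquad c(j)=1,\quad q(j,\omega)=\lambda\,\omega(j)\quad(1\le j\le d).$$

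Assumptions (A1)–(A3) clearly hold. We hide one good plan among $d-1$ worse ones and use a standard change of measure, of the kind used for strong converses in information theory [1]. For $s>0$, the Rényi divergence is

$$D_{1+s}(p\|p')=\frac1s\ln\left(\frac{p^{1+s}}{(p')^{s}}+\frac{(1-p)^{1+s}}{(1-p')^{s}}\right).$$

For $0<p'<1$ it tends to $D(p\|p')$ as $s\to0$. Also,

$$D_2(p\|p')=\ln\left(1+\frac{(p-p')^2}{p'(1-p')}\right)\le\frac{(p-p')^2}{p'(1-p')}.\tag{10}$$

**Lemma 18** *Let $0\le p<p'\le1-1/\lambda$ satisfy $1+\lambda p'>\rho(1+\lambda p)$. If an algorithm using $N$ samples is $(\rho,\delta)$-correct for the problem above, then:*

*(a) $N\,D_{1+s}(p\|p')\ge\ln d-(1+\frac1s)\ln\frac1{1-\delta}$ for every $s>0$;*

*(b) $N\,D_2(p'\|p)\ge\ln\frac1{4\delta}$, provided $p>0$.*

**Proof:** Under $\pi_0$, let the coordinates of $\omega$ be independent bits with mean $p'$. For $j\ge1$, let $\pi_j$ be the same except that coordinate $j$ has mean $p$. Under $\pi_j$, action $j$ costs $1+\lambda p$. Every other action, including 0, costs at least $1+\lambda p'$. So $j$ is the only $\rho$-approximate minimizer.

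Let $P_j$ be the joint law of the sample and the algorithm's random choices under $\pi_j$, and let $\mathbf E_j$ be the corresponding expectation. Choose $j\ge1$ such that the event $A$ that the output is $j$ has $P_0(A)\le1/d$. Correctness gives $P_j(A)\ge1-\delta$.

The likelihood ratio $\Lambda=dP_j/dP_0$ is a product of $N$ independent factors, so $\mathbf E_0\Lambda^{1+s}=e^{sND_{1+s}(p\|p')}$. By Hölder's inequality,

$$1-\delta\le\mathbf E_0[\Lambda\mathbf 1_A]\le\left(e^{ND_{1+s}(p\|p')}/d\right)^{s/(1+s)}.$$

This is (a). If $p>0$, then $\mathbf E_j\Lambda^{-2}=e^{ND_2(p'\|p)}$. By Cauchy–Schwarz,

$$\tfrac12\le P_0(A^c)=\mathbf E_j[\Lambda^{-1}\mathbf 1_{A^c}]\le\left(\delta\,e^{ND_2(p'\|p)}\right)^{1/2}.$$

This is (b). ■

**Proof of Theorem 16:** For the upper bound, fix $\rho_1\in(1,\rho)$ and $\eta\in(0,1/4]$ with $(1+4\eta)\rho_1\le\rho$. Apply Theorem 6 with $\rho_1$ in place of $\rho$ and with $N=\lceil\ln(2m/\delta)/I(\lambda,\rho_1)\rceil$. The first failure term is at most $\delta/2$, and the second tends to 0 as $m\to\infty$. Thus

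$$\limsup_{m\to\infty}\frac{N^*}{\ln m}\le\frac1{I(\lambda,\rho_1)}.$$

If $\rho\le\lambda^2/(\lambda+1)$, then Fact 3(c) lets us use Theorem 4, and hence plain SAA, instead.

For the lower bound, fix $\rho_2\in(\rho,\lambda)$ and let $(p,p')$ attain $I(\lambda,\rho_2)$. Apply Lemma 18(a) with $d=m-1$. Letting first $m\to\infty$ and then $s\to0$ gives

$$\liminf_{m\to\infty}\frac{N^*}{\ln m}\ge\frac1{I(\lambda,\rho_2)}.$$

Finally, let $\rho_1$ and $\rho_2$ tend to $\rho$. By Fact 3(a) and (d), $I$ is positive and continuous, so both bounds tend to $1/I(\lambda,\rho)$. ■

**Proof of Theorem 17:** Take $p=1/(2\lambda)$ and $p'=p+2\varepsilon/\lambda$. Then $p'\le1/2\le1-1/\lambda$ and

$$1+\lambda p'=\tfrac32+2\varepsilon>(1+\varepsilon)(1+\lambda p).$$

Also $p'(1-p')\ge p(1-p)\ge3/(8\lambda)$. By (10), both $D_2(p\|p')$ and $D_2(p'\|p)$ are at most $11\varepsilon^2/\lambda$. Adding the two parts of Lemma 18, with $s=1$, gives

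$$\frac{22\,\varepsilon^2N}{\lambda}\ge\ln\frac{d(1-\delta)^2}{4\delta}\ge\ln\frac d{5\delta}.\tag{11}$$

Setting $d=m-1$ proves the first claim.

For the second, identify the plans with vectors in $\{0,1\}^n$ that have a common weight $w$ and pairwise Hamming distance at least $w$. Set every $c_i=1/w$. Then each plan costs 1, and any two actions, including the origin, are at distance at least 1. Since $q$ takes values in $\{0,\lambda\}$, it is $(\lambda,c)$-Lipschitz. By (11), it is enough to find $d\ge2$ such vectors with $\ln d=\Omega(n)$.

For $n<16$ use the unit vectors. For $n\ge16$, let $w=\lfloor n/8\rfloor$. Greedily choose words of length $w$ over an alphabet of 8 letters so that any two agree in at most $w/2$ positions. Each choice excludes at most $2^w8^{w/2}$ of the $8^w$ words, so we obtain $d\ge2^{w/2}$ words. Replace each letter by the corresponding unit vector in $\{0,1\}^8$, and pad with zeros. The resulting vectors have weight $w$ and pairwise Hamming distance at least $w$. ■
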